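# The Limit of Speeding Up Distributed Consensus by Parallel Nodes in Star, Planar & General Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Distributed average consensus on a star network can be accelerated by placing nodes in parallel with the central node. This paper asks how fast a connected network can become when every node may receive any number of parallel copies and the symmetric weights are chosen optimally. For every planar network and every perfect network with clique number ω, the infimum of the second largest eigenvalue modulus, over all non-complete networks obtained in this way, is exactly 1/(2ω−1). In particular it is 1/3 for all generic star and *K*-cored star networks. Explicit nonnegative weights approach this limit, although the number of nodes must grow exponentially with the diameter. For an arbitrary connected network the limit for large numbers of copies is 1/(2ρ−1), where ρ is a variant of the Lovász theta function in which only one eigenvalue may exceed one. On networks with *n* nodes, approximating this limit within a factor n^{1/2−ε} is NP-hard.**

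## I. INTRODUCTION

In the distributed average consensus algorithm, each node repeatedly replaces its state by a weighted combination of its own state and those of its neighbors. On a fixed topology, the fastest symmetric weights can be found by semidefinite programming [1]. Further gains within this model require a change of topology.

Jafarizadeh and Jamalipour [2] studied a simple change of this kind. Their *K*-cored star replaces the center of a star by *K* parallel nodes, which have the same neighbors and are not joined to each other. In their computations the convergence rate first improves with *K* and then deteriorates. This suggests a question. If parallel nodes may be added anywhere, how fast can consensus become, and which feature of the original network sets the limit?

In this paper we answer that question. For planar networks and for perfect networks, the limit depends only on the size of the largest clique. Numbers and lengths of branches, degrees and odd cycles have no effect on it. For arbitrary connected networks we give an exact variational formula, show that the clique number no longer suffices, and prove that the limit is hard to approximate. The main step is the planar lower bound. We turn the semidefinite constraints into two conditions on node masses, which survive identification of nodes and contraction of light edges.

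Section II discusses earlier work and Section III defines the problem. The results are stated in Section IV and proved in Section V. Section VI gives examples and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [1] formulated the weight optimization problem. Boyd et al. [3] developed the symmetry reduction that we use, and solved the related fastest mixing problem on complete bipartite graphs, where the balanced case has rate 1/3. References [2], [4], [5] treat stars with parallel or multipartite cores.

Enlarging a network to accelerate its dynamics has been studied in other models. Zhao et al. [6] divide overloaded nodes to improve synchronizability. Lifted Markov chains [7], [8] split nodes but preserve the stationary mass of each original node, exactly or approximately, and gain speed from non-reversibility. Here the weights remain symmetric and the gain comes from changing the masses. Our construction uses a drift along a breadth-first tree, an idea that also appears in [9].

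Lower bounds in terms of the chromatic number and the theta function go back to Hoffman [10] and Lovász [11]. Their method gives the right lower bound for perfect networks, but not for planar ones such as the 5-cycle. A different nonconvex restriction of a theta-type program, by rank, is studied in [12].

Our condition (A1) below is a form of Haemers' separation inequality [13]. Condition (A2) is related to inequalities used for graph toughness [14], [15]. Identifying opposite nodes of a 4-face is a standard device in planar coloring [16]. We are not aware of earlier work that optimizes the rate over all ways of adding parallel nodes.

## III. DISTRIBUTED AVERAGE CONSENSUS WITH PARALLEL NODES

All graphs are finite and simple. A real symmetric matrix *fits* a graph if its entries vanish at all pairs of distinct non-adjacent nodes. Eigenvalues are numbered in decreasing order, and $\|\cdot\|$ is the spectral norm.

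On a connected network $H$ with $N$ nodes, the algorithm is $x(t+1)=Wx(t)$, where $W$ fits $H$ and $W\mathbf 1=\mathbf 1$. Negative weights are allowed. The optimal *Second Largest Eigenvalue Modulus* (SLEM) is

$$s(H)=\min_W\ \|W-\mathbf 1\mathbf 1^T/N\| .$$

We have $s(H)<1$, and $s(H)=0$ only if $H$ is complete.

Let $G=(V,E)$ be connected with $n\ge2$ nodes, and let $k=(k_v)$ be a vector of positive integers. The *replication*, or blow-up, $G[k]$ has $k_v$ copies of each node $v$. A copy of $v$ is joined to a copy of $w$ exactly when $vw\in E$. Thus a *K*-cored star is a replication of a star, with $k_v=K$ at the center and $k_v=1$ elsewhere. We study

$$\sigma(G)=\inf\{\,s(G[k]) : k_v\ge2\text{ for all }v\,\}.$$

The condition $k_v\ge 2$ only removes finite-size effects (see Remark 3).

We write $\omega$, $\chi$ and $\Delta$ for the clique number, chromatic number and maximum degree of $G$, and $\vartheta(\overline G)$ for the Lovász number of its complement.

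## IV. MAIN RESULTS

### A. Star, Perfect & Planar Topologies

**Theorem 1.** *Let $G$ be connected with at least two nodes. Suppose that $G$ is planar, or that $\chi=\omega$ (as holds for perfect graphs). Then*

$$\sigma(G)=\frac1{2\omega-1}.$$

*Moreover, $s(G[k])\ge 1/(2\omega-1)$ for every replication that is not a complete graph, including those with some $k_v=1$.*

Generic star and *K*-cored star networks are bipartite, so their limit is $1/3$. The limit of a planar network is $1/3$, $1/5$ or $1/7$.

**Remark 1.** The limit is approached by an explicit design. Let $S$ be a largest clique, let $d(v)$ be the distance from $v$ to $S$, and let $h=\max_v d(v)$. Give each $v\notin S$ a *parent* $f(v)$, a neighbor closer to $S$. For an integer $t\ge25\Delta$, take $k_v=t^{h+1-d(v)}$. Put $\sigma=1/(2\omega-1)$, and give each edge between a copy of $v$ and a copy of $w$ the weight

$$\begin{cases}2\sigma/k_w & \text{if } v,w\in S,\\ (1-\sigma)/k_w & \text{if } w=f(v).\end{cases}\tag{1}$$

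All other edges get weight zero, and the self-weights are fixed by $W\mathbf 1=\mathbf 1$. The SLEM is then at most $\sigma+3\sqrt{\Delta/t}$, and $W$ is nonnegative for large $t$.

**Remark 2.** Exponentially many nodes are unavoidable. If $G$ has diameter $D\ge2$, then some entry of $W^{D-1}$ is zero on any replication. Hence an SLEM of $s$ requires $N\ge s^{-(D-1)}$.

### B. Arbitrary Topologies

Define

$$\rho(G)=\max\{\lambda_1(X): X\text{ fits }G,\ X\succeq0,\ X_{vv}\le1\ \forall v,\ \lambda_2(X)\le1\}.\tag{2}$$

The feasible set is compact. Without the constraint on $\lambda_2$, the maximum would be $\vartheta(\overline G)$ (Appendix A).

**Theorem 2.** *For every connected $G$ with at least two nodes,*

$$\sigma(G)=\frac1{2\rho(G)-1},\qquad \omega\le\rho(G)\le\vartheta(\overline G).$$

*Every replication with $N$ nodes, including those with some $k_v=1$, satisfies $s(G[k])\ge\sigma(G)-1/N$.*

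**Remark 3.** The replications constructed in the proof are arbitrarily large. So $\sigma(G)$ is also the limit, as $N\to\infty$, of the infimum of $s$ over all replications with at least $N$ nodes.

### C. Complexity of Finding the Limit

**Theorem 3.** *Every connected $G$ with $n\ge 2$ nodes satisfies*

$$\rho(G)\le\omega+\tfrac12\sqrt{\omega n}.\tag{3}$$

*For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $\sigma(G)$ within a factor $n^{1/2-\varepsilon}$.*

## V. PROOF OF MAIN RESULTS

We prove Theorem 2 first, and then Theorems 1 and 3.

*Stratification of a Replication*

Write $\sqrt k$ for the vector $(\sqrt{k_v})$, and let $N=\sum_v k_v$.

**Lemma 1.** *The value $s(G[k])$ is the minimum of*

$$\max\Big\{\big\|M-\sqrt k\sqrt k^{\,T}/N\big\|,\ \max_{v:\,k_v\ge2}|M_{vv}|\Big\}\tag{4}$$

*over all matrices $M$ that fit $G$ and satisfy $M\sqrt k=\sqrt k$.*

*Proof.* By convexity, averaging $W$ over permutations of the copies of each node does not increase its SLEM [3]. So we may assume that $W$ has one weight $w_{vw}$ for each $vw\in E$ and one self-weight $w_{vv}$ for each $v$. Put $M_{vw}=w_{vw}\sqrt{k_vk_w}$ for $vw\in E$, and $M_{vv}=w_{vv}$. This is a bijection onto the matrices fitting $G$, and $W\mathbf 1=\mathbf 1$ becomes $M\sqrt k=\sqrt k$.

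On vectors that are constant on each class of copies, $W$ acts as $M$ in the basis of normalized class indicators. On vectors supported on the copies of $v$ and summing to zero, it acts as the scalar $M_{vv}$. These subspaces span the whole space. ∎

*Proof of Theorem 2*

The all-ones matrix on a largest clique, padded with zeros, is feasible in (2). Hence $\rho\ge\omega\ge2$. The bound $\rho\le\vartheta(\overline G)$ follows from Appendix A. Put $\sigma=1/(2\rho-1)$, so that $\sigma\le1/3$.

**Lower bound.** Fix $s$ with $s(G[k])<s<1$, and let $M$ minimize (4). Set

$$X=\frac{M+sI}{2s},\qquad P=\frac{1+s}{2s}.$$

Then $X$ fits $G$, it has eigenvalue $P$ on $\sqrt k$, and its other eigenvalues lie in $[0,1]$. Also $X_{vv}\le1$ whenever $k_v\ge2$. If all $k_v\ge2$, then $X$ is feasible in (2). So $P\le\rho$, which means $s\ge\sigma$.

If $k_v=1$, the inequality $X\preceq I+(P-1)\sqrt k\sqrt k^{\,T}/N$ gives $X_{vv}\le\gamma:=1+(P-1)/N$. Thus $X/\gamma$ is always feasible, and $1/\rho\le\gamma/P\le1/P+1/N$. If $s<\sigma$, it follows that

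$$\frac1N\ge\frac1\rho-\frac1P=\frac{2(\sigma-s)}{(1+\sigma)(1+s)}\ge\sigma-s .$$

Letting $s$ decrease to $s(G[k])$ proves both lower bounds.

**Construction.** Let $X$ be optimal in (2), with eigenvector $u$ for $\rho$. Conjugating by a diagonal sign matrix, we may assume $u\ge0$. Let $S$ be the support of $u$. The principal submatrix $X_S$ has eigenvalue $\rho$ on $u_S$, and by interlacing its other eigenvalues lie in $[0,1]$. Define

$$L_S=I-\sigma(2X_S-I),\qquad M_\infty=(I-L_S)\oplus\sigma I_{V\setminus S}.$$

Then $L_Su_S=0$. The matrix $M_\infty$ has one eigenvalue equal to $1$. Its other eigenvalues and all its diagonal entries lie in $[-\sigma,\sigma]$.

Define $d$, $h$ and $f$ relative to this set $S$ as in Remark 1. For a large integer $t$, put

$$k_v=\lceil t^{h+1}u_v^2\rceil\quad(v\in S),\qquad k_v=t^{h+1-d(v)}\quad(v\notin S).$$

All these numbers are at least $2$. Let $D_t=\operatorname{diag}\big(t^{(h+1)/2}u_v/\sqrt{k_v}\big)_{v\in S}$. For $v\notin S$, let $b_v=e_v-\sqrt{k_v/k_{f(v)}}\,e_{f(v)}$, where $e_v$ is a standard basis vector. Set

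$$M_t=I-(D_tL_SD_t\oplus0)-(1-\sigma)\sum_{v\notin S}b_vb_v^T .\tag{5}$$

This matrix fits $G$. We have $b_v^T\sqrt k=0$, and $D_t$ maps the restriction of $\sqrt k$ to $S$ to a multiple of $u_S$. Hence $M_t\sqrt k=\sqrt k$.

As $t\to\infty$, we have $D_t\to I$ and $b_v\to e_v$, so $\delta_t:=\|M_t-M_\infty\|\to0$. Once $\sigma+\delta_t<1$, Weyl's inequality shows that all eigenvalues of $M_t$, other than the one on $\sqrt k$, have modulus at most $\sigma+\delta_t$. The same bound holds for its diagonal entries. Lemma 1 now gives $\sigma(G)\le\sigma$. ∎

*From Semidefinite Constraints to Node Masses*

In Lemmas 2–5, graphs need not be connected. Two node sets are *apart* if they are disjoint and no edge joins them. An edge is identified with the set of its two ends. For $p:V\to[0,\infty)$, the *mass* of a set is $p(U)=\sum_{v\in U}p_v$. Call $p$ *admissible* if both of the following hold.

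- **(A1)** $p(A)\,p(B)\le1/4$ whenever $A$ and $B$ are apart.
- **(A2)** Whenever $p(U)>1$, the subgraph induced on $U$ has a component that contains an edge and has mass greater than $p(U)/2$.

**Lemma 2.** *Suppose that $X$ fits $G$, that $0\preceq X-cc^T\preceq I$ for a vector $c$, and that $X_{vv}\le1$ whenever $c_v^2>1/2$. Then $p_v=c_v^2$ is admissible.*

*Proof.* Let $U_1,\dots,U_m$ be pairwise apart, with masses $a_i>0$ and total mass $T$. Let $x_i$ equal $c/\sqrt{a_i}$ on $U_i$ and zero elsewhere, and let $\xi_i=x_i^TXx_i$. The vectors $x_i$ are orthonormal, so the matrix $Z_{ij}=x_i^T(X-cc^T)x_j$ satisfies $0\preceq Z\preceq I$. Its entries are

$$Z_{ii}=\xi_i-a_i,\qquad Z_{ij}=-\sqrt{a_ia_j}\quad(i\ne j).$$

The diagonal of $Z^2\preceq Z$ gives

$$a_i(T-a_i)\le Z_{ii}(1-Z_{ii})\le1/4 .\tag{6}$$

The case $m=2$ is (A1).

For (A2), let the $U_i$ be the components of positive mass induced on $U$, and suppose $T>1$. Testing $Z\succeq0$ on the vector $(\sqrt{a_i})$ gives $\sum_i a_i\xi_i\ge T^2>T$. So $\xi_i>1$ for some $i$.

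If $a_i\le1/2$, then $Z_{ii}>1-a_i\ge1/2$. In that case (6) gives $a_i(T-a_i)<a_i(1-a_i)$, contradicting $T>1$. Thus $a_i>1/2$, and (6) gives $T-a_i<1/2<a_i$. Finally, $U_i$ is not a single node $v$, because then $\xi_i=X_{vv}\le1$. ∎

**Lemma 3.** *Let $p$ be admissible.*

*(a) Every independent set has mass at most $1$. If $p_v>1/2$, the nodes not adjacent to $v$, including $v$ itself, have total mass at most $1$.*

*(b) Admissibility is preserved by restriction to an induced subgraph, by pushing $p$ forward along a graph homomorphism, and by contracting an edge of mass at most $1/2$. Masses of merged nodes are added.*

*(c) An induced 5-cycle whose nodes have masses at most $1/2$ has mass at most $15/8$.*

*Proof.* (a) The first claim is immediate from (A2). For the second, the non-neighbors other than $v$ have total mass below $1/2$ by (A1). So they cannot contain the component that (A2) would require.

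(b) Restriction is clear. Under the other two operations, sets that are apart have preimages that are apart, which gives (A1). For (A2), take the component $C$ supplied by (A2) in the preimage of $U$. Its image is connected and has mass at least $p(C)$. Under a homomorphism the image contains an edge. Under a contraction it also does, because $p(C)>1/2$ shows that $C$ is not just the contracted edge.

(c) For $x,y\le1/2$ we have

$$xy\ge\frac{x+y}2-\frac14 .\tag{7}$$

Let the masses around the cycle be $p_1,\dots,p_5$, with total $T$ and indices modulo $5$. By (A1) and (7),

$$\frac54\ge\sum_ip_i(p_{i+2}+p_{i+3})\ge2T-\frac{10}4 .\qquad∎$$

*Admissible Masses on Planar Networks*

We draw planar graphs on the sphere.

**Lemma 4.** *On a triangle-free planar graph, every admissible $p$ has total mass at most $2$.*

*Proof.* Take a counterexample $G$ with the fewest nodes. Neighborhoods are independent, so Lemma 3(a) forces all $p_v\le1/2$. In particular there are at least five nodes.

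By Lemma 3(b), $G$ has no homomorphism to a smaller triangle-free planar graph. Hence $G$ is connected, since nodes in different components could be identified. Its minimum degree is at least $2$, since a leaf could be mapped to another neighbor of its neighbor.

Contracting an edge that lies on no 4-cycle creates no triangle. By minimality, every such edge has mass greater than $1/2$. Then (A1) gives:

(∗) *Two edges that lie on no 4-cycle cannot be apart.*

**Each side of a 4-cycle contains a node.** Otherwise the cycle $v_0v_1v_2v_3$ bounds a face, since it has no chord. Identifying $v_0$ with $v_2$ preserves planarity, so it must create a triangle. Thus a path of length three joins $v_0$ to $v_2$. This path avoids $v_1$ and $v_3$, because $G$ is triangle-free. Likewise, a path of length three joins $v_1$ to $v_3$ and avoids $v_0$ and $v_2$.

Both paths run outside the face, so they share an inner node. This node is adjacent to one of $v_0,v_2$ and to one of $v_1,v_3$. That produces a triangle, a contradiction.

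**There is no 4-cycle.** Suppose that $C$ is one, and fix a side of $C$. Among the open discs within that side that are bounded by 4-cycles, choose a minimal one, $D$. It contains a node $y$.

If $y$ had two neighbors on the boundary of $D$, they would be opposite, and $D$ would split into two smaller such discs. So $y$ has a neighbor $z$ in $D$. Any 4-cycle through $yz$ would lie in the closure of $D$, since the boundary has no chord, and would therefore bound a smaller disc. Hence $yz$ lies on no 4-cycle.

The edges obtained in this way on the two sides of $C$ are apart, contradicting (∗).

Now (∗) applies to all pairs of edges. A shortest cycle is induced, and an induced cycle of length at least six contains two edges that are apart. So $G$ has an induced 5-cycle $x_1\dots x_5$. If there is another node, then by connectivity we may assume that some $y$ outside the cycle is adjacent to $x_1$. It has no other neighbor on the cycle, since there are no triangles or 4-cycles. Then $yx_1$ and $x_3x_4$ are apart, which is impossible. So $G$ is the 5-cycle, and its mass is at most $15/8$ by Lemma 3(c). This is a contradiction. ∎

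**Lemma 5.** *On a planar graph, every admissible $p$ with all $p_v\le1/2$ has total mass at most $3$.*

*Proof.* Take a counterexample $G$ with the fewest nodes. It has at least seven. Adding edges preserves admissibility, so we may assume that $G$ is a triangulation. By minimality and Lemma 3(b), every edge has mass greater than $1/2$. By (A1), *no two edges are apart*.

Let $Y$ be the set of nodes of degree three. It is independent, so $p(Y)\le1$. The graph $F=G-Y$ therefore has mass greater than $2$, and hence at least five nodes. It is a triangulation. The nodes of $Y$ lie in distinct faces of $F$, each joined to the three corners of its face.

For every triangle of $G$, one of its two sides contains no edge with both ends strictly on that side. All nodes on that side belong to $Y$. Thus $F$ has no separating triangle. Consequently, in $F$ every degree is at least four, the neighbors of every node induce a cycle, and every edge lies in exactly two triangles.

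**The shape of $F$.** Let $v$ have minimum degree in $F$. Let $L$ be its cycle of neighbors, so that $|L|\in\{4,5\}$, and let $R$ be the subgraph induced on the remaining nodes of $F$.

For $x\in L$, the neighbors of $x$ in $R$ form a nonempty path $R_x$. Every edge of $R$ has an end in $R_x$, since otherwise it would be apart from $vx$. It follows that $R$ has no two disjoint edges. Indeed, contracting them would give a $K_{3,3}$ together with $v$ and three nodes of $L$.

If a node is isolated in $R$, its cycle of neighbors is $L$, and so $|R|=1$. Hence if $|R|\ge3$, then $R$ is a triangle or a star with at least two leaves.

- If $R$ is a triangle, each $x\in L$ forms a triangle with some edge of $R$. Each of these three edges lies in only one triangle besides $R$. So $|L|\le3$, which is impossible.
- If $R$ is a star with center $z$ and at least two leaves, each $R_x$ contains $z$, because it is connected and meets every edge of $R$. A leaf $y$ has at least three neighbors in $L$. So $yz$ lies in three triangles, which is impossible.

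Thus $|R|\le2$, and $F$ has at most eight nodes. A planar graph of minimum degree five has at least twelve nodes, so $|L|=4$.

If $|R|=1$, then $F$ is the octahedron. If $|R|=2$, the two nodes of $R$ are adjacent. Each has at least three neighbors in $L$, and they have exactly two in common, which must be opposite on $L$. Then $F$ is the pentagonal bipyramid with these two nodes as poles.

**The pentagonal bipyramid.** Let $x_1\dots x_5$ be its equator. If some $y\in Y$ lay in a face containing $x_1x_2$, then $yx_1$ and $x_3x_4$ would be apart. By symmetry, $Y$ is empty. By Lemma 3(c) the total mass is at most $1+15/8<3$, a contradiction.

**The octahedron.** For any two distinct faces, some corner $a$ of the first is antipodal to a corner $a'$ of the second. If these faces held nodes $y,y'\in Y$, then $ya$ and $y'a'$ would be apart. Since $G$ has at least seven nodes, $Y$ is a single node $y$.

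Let $a_1,a_2,a_3$ be the neighbors of $y$, and let $b_1,b_2,b_3$ be their antipodes. Put $\ell=p_y$, and let $T>3-\ell$ be the mass of $F$. The set $\{a_i,y\}$ is apart from $\{b_i\}$, and $\sum_ip_{b_i}\ge T-3/2$. So (A1) and (7) give

$$\frac34\ \ge\ \sum_{i=1}^3(p_{a_i}+\ell)\,p_{b_i}\ \ge\ \frac T2-\frac34+\ell\Big(T-\frac32\Big)\ >\ \frac34+\ell(1-\ell).$$

This contradicts $0\le\ell\le1/2$. ∎

*Proof of Theorem 1*

We first claim that every admissible $p$ on $G$ has total mass at most $\omega$. If $\chi=\omega$, apply Lemma 3(a) to each color class.

For planar graphs we use induction on $\omega$. Lemmas 3(a) and 4 cover $\omega\le2$. Let $\omega\ge3$. If all $p_v\le1/2$, Lemma 5 applies. Otherwise take $v$ with $p_v>1/2$. Its neighbors induce a planar graph of clique number at most $\omega-1$, so their mass is at most $\omega-1$. The remaining nodes have mass at most $1$ by Lemma 3(a). This proves the claim.

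Now let $H=G[k]$ be non-complete, with $N$ nodes, optimal weight matrix $W$, and $s=s(H)>0$. Put

$$X=\frac{W+sI}{2s},\qquad P=\frac{1+s}{2s},\qquad c=\sqrt{P/N}\,\mathbf 1 .$$

Then $Z=X-cc^T$ satisfies $0\preceq Z\preceq I$. At a pair of distinct non-adjacent nodes its entry is $-P/N$, so $P/N\le\|Z-I/2\|\le1/2$. By Lemma 2, the constant mass $P/N$ is admissible on $H$.

Push this mass forward along the homomorphism $H\to G$ that sends each copy to its original. The claim gives $P\le\omega$, that is, $s\ge1/(2\omega-1)$. Theorem 2 gives $\sigma(G)\le1/(2\omega-1)$, so equality holds. ∎

To verify Remark 1, use (5) with $S$ a largest clique, $X_S$ the all-ones matrix and $u_S=\mathbf 1$. Then $D_t=I$, and the weights are those in (1). The matrix with rows $b_v^T$ is $B_0-t^{-1/2}B_1$, where $B_0$ has rows $e_v^T$ and $B_1$ has rows $e_{f(v)}^T$. Since $\|B_0\|\le1$ and $\|B_1\|\le\sqrt\Delta$,

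$$\delta_t\le2\sqrt{\Delta/t}+\Delta/t\le3\sqrt{\Delta/t}\le3/5<1-\sigma .$$

This gives the stated SLEM. The self-weights tend to $\sigma>0$, so $W$ is eventually nonnegative.

*Proof of Theorem 3*

Let $X$ be optimal in (2), with unit eigenvector $u$ for $\rho$. By Lemma 2 with $c=\sqrt\rho\,u$, the mass $p_v=\rho u_v^2$ is admissible. Its total is $\rho$, and each $p_v\le1$.

Let $R(v)$ be the set of non-neighbors of $v$ other than $v$. The Motzkin–Straus theorem (Appendix A) and (A1) give

$$\frac{\rho^2}\omega\le\sum_vp_v^2+\sum_vp_v\,p(R(v))\le\rho+\frac n4 .$$

Solving this quadratic inequality gives (3). In particular, $\rho\le\frac32\sqrt{\omega n}$.

An approximation of $\sigma(G)$ within a factor $n^{1/2-\varepsilon}$ yields a number $a$ with $a\le\rho\le n^{1/2-\varepsilon}a$. Put $b=\max\{1,4a^2/(9n)\}$. Then

$$b\le\omega\le n^{1/2-\varepsilon}a\le\tfrac32n^{1-\varepsilon}\sqrt b\le\tfrac32n^{1-\varepsilon}b .$$

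So $b$ approximates the clique number within a factor $\frac32n^{1-\varepsilon}$, which is NP-hard by Zuckerman's theorem (Appendix A). Connectivity is no restriction, since adding a node adjacent to all others raises $\omega$ by exactly one. ∎

## VI. EXAMPLES

Consider the generic star with four branches of length one, three of length two and two of length three. Its optimal SLEM is reported in [2] as 0.9213. In design (1), the center and one of its neighbors serve as each other's parent, and every node spreads a total weight of $2/3$ evenly over the copies of its parent. The SLEM is at most $1/3+9/\sqrt t$ for $t\ge225$, and no replication goes below $1/3$.

Table 1 compares the limit with the lower bound obtained from the theta function.

Table 1. The limit $\sigma(G)$ and the theta bound.

| Network | $\omega$ | $1/(2\vartheta(\overline G)-1)$ | $\sigma(G)$ |
|---|---|---|---|
| Generic star or *K*-cored star | 2 | 1/3 | 1/3 |
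| 5-cycle | 2 | 0.2880 | 1/3 |
| Wheel with five spokes | 3 | 0.1827 | 1/5 |

The formula of Theorem 1 fails for general networks. The Higman–Sims graph is triangle-free, and its adjacency matrix $A$ has the simple eigenvalue $22$ and otherwise only the eigenvalues $2$ and $-8$. Taking $X=(A+8I)/10$ in (2) gives $\sigma\le1/5$.

More generally, suppose that $G$ is $d$-regular and all its nontrivial eigenvalues lie in $[-\lambda,\lambda]$. Then $X=(A+\lambda I)/(2\lambda)$ gives $\sigma(G)\le\lambda/d$. The non-bipartite Ramanujan graphs of large girth in [17] therefore have $\omega=2$ and arbitrarily small $\sigma$.

## VII. CONCLUSION

We have determined how far parallel nodes can accelerate average consensus with fixed symmetric weights. On connected planar or perfect networks the limit is $1/(2\omega-1)$. On an arbitrary connected network it is $1/(2\rho-1)$, and it is NP-hard to approximate within a factor $n^{1/2-\varepsilon}$. Two questions remain open: the best rate for a prescribed number of added nodes, and whether the clique formula extends to other geometric classes such as unit disk graphs.

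## APPENDIX A

### QUOTED THEOREMS

*Lovász* [11]. The number $\vartheta(\overline G)$ is the maximum of $\lambda_1(X)$ over positive semidefinite matrices $X$ that fit $G$ and have unit diagonal. Allowing $X_{vv}\le1$ does not change the maximum, since the diagonal can be raised.

*Motzkin–Straus* [18]. For every $p:V\to[0,\infty)$,

$$2\sum_{vw\in E}p_vp_w\le(1-1/\omega)\,p(V)^2 .$$

*Zuckerman* [19]. For every fixed $\delta\in(0,1)$, it is NP-hard to approximate the clique number of an $n$-node graph within a factor $n^{1-\delta}$.
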